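\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\oY}{\overline{Y}}
\newcommand{\oDE}{\overline{DE}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\title{The sign and worst-case size of the direct effect \\ of an infectious disease intervention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When trial participants can infect one another, the ``direct effect'' of a vaccine may be nonzero although vaccination leaves susceptibility unchanged. Eck, Morozova and Crawford found the sign of this spurious effect for three randomization designs in a Markov susceptible-infective model. We extend their theorem to arbitrary contact networks and infectivity profiles and to all designs with monotone dependence, prove converses, and determine how large the effect can be. Under block randomization of $n$ subjects, the largest spurious individual direct effect is $(C+o(1))/\sqrt n$, with an explicit constant $C$. When the susceptibility effect is nonzero, a direct effect of the wrong sign is still $O(n^{-1/2})$, and this order is attained even by a vaccine that does not alter infectiousness. Under cluster randomization, we compute the worst case exactly for every cluster size and all values of the vaccine effects. The proofs apply Sellke's threshold construction to the time-reversed epidemic, in which infectiousness plays the role of susceptibility.
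\\[1em]
\noindent\textbf{Keywords}: contagion, direct effect, interference, Sellke construction, time reversal, vaccine
\end{abstract}

\section{Introduction}

Vaccine trials are often run in households or villages, where one participant's treatment can change another's risk of infection. Two measures of individual protection are in use in this setting. The ``susceptibility effect'' compares treated and untreated individuals who have the same exposure to infection \citep{halloran1995}. The ``direct effect'' of \citet{hudgens2008} compares their risks under the trial design, whatever exposure the design produces. If assignments within a cluster are dependent, then treated and untreated individuals have differently treated neighbors, and the two measures can disagree \citep{vanderweele2011,savje2021}.

\citet{eck2022} made this disagreement precise in a Markov susceptible-infective model in which everyone in a cluster is in contact. Their main theorem (their Propositions 1--3) assumes that the susceptibility effect is null. It says that the direct effect vanishes under Bernoulli randomization, has the sign opposite to the infectiousness effect under block randomization, and has the sign of the infectiousness effect under cluster randomization. They conjectured that these conclusions persist qualitatively in richer models. They studied the size of the discrepancy, and nonzero susceptibility effects, by simulation.

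Related results are of two kinds. Within transmission models, \citet{morozova2018} proved that the risk ratio has the correct direction under independent assignment, and analyzed homogeneous clusters of size two. \citet{cai2021} identified exposure-controlled effects from infection times, and exhibited sign reversals of the direct effect numerically. Outside transmission models, \citet{savje2021} obtained consistency under complete randomization by limiting how many units interfere with one another. \citet{owusu2026} bounded the bias under arbitrary interference through the total variation distance between the conditional laws of the others' assignments, with refinements for restricted forms of interference. In an epidemic, however, every subject may affect every other, and under block and cluster randomization that distance equals one. How far can contagion alone move the direct effect in the wrong direction?

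This paper answers that question for a class of epidemics with arbitrary contact networks, latent periods, recovery and heterogeneity. We first extend the sign theorem to this class, and show that independent assignment is the only design that preserves the null. We then find the worst spurious effect under block randomization, including its leading constant. Next we remove the assumption of a null susceptibility effect: the error is at most of order $n^{-1/2}$ under block randomization, and its worst case has a closed form under cluster randomization. The main tool is a representation in which the infectiousness of each subject enters another subject's risk through a single exponential variable, however many people the first subject contacts.

\section{Setting}

Consider one cluster of $n\ge2$ initially uninfected subjects; populations of clusters are treated in Corollary \ref{cor:pop}. An allocation $\x=(x_j,\x_{(j)})\in\{0,1\}^n$ is made at time zero. Let $T_j(\x)$ be the potential infection time of subject $j$, fix a follow-up time $0<\cT<\infty$, and write $\oY_j(\x)=\Pr(T_j(\x)\le\cT)$ for the risk.

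\subsection{Target parameter: susceptibility effect}

The susceptibility hazard ratio divides the infection hazard of $j$ under $x_j=1$ by the hazard under $x_j=0$, with the treatments and infection histories of everyone else held fixed. In the model below it is a constant $e^\beta$. Thus $\beta<0$ means protection, and $\beta=0$ is the null hypothesis.

\subsection{The direct effect}

For a random allocation $\X$ with $0<\Pr(X_j=1)<1$ for all $j$, the individual and cluster average direct effects are
\[
DE_j=\E[\oY_j(\X)\mid X_j=1]-\E[\oY_j(\X)\mid X_j=0],\qquad \oDE=\frac1n\sum_{j=1}^n DE_j .
\]
We use the familiar decomposition $DE_j=A_j+B_j$ \citep[cf.][]{vanderweele2011,owusu2026}, where
\begin{align*}
A_j&=\E[\oY_j(1,\X_{(j)})-\oY_j(0,\X_{(j)})\mid X_j=1],\\
B_j&=\E[\oY_j(0,\X_{(j)})\mid X_j=1]-\E[\oY_j(0,\X_{(j)})\mid X_j=0].
\end{align*}
The term $A_j$ is the effect of changing only the treatment of $j$. The term $B_j$ is the contribution of the design.

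\subsection{Randomization designs}

\begin{defn}[Standard designs]
Under \emph{Bernoulli} randomization the $X_j$ are independent and identically distributed. Under \emph{block} randomization a uniformly chosen set of $m$ subjects is treated, where $0<m<n$. Under \emph{cluster} randomization $X_1=\dots=X_n$.
\end{defn}

\begin{defn}[Monotone dependence]
A design is \emph{negatively dependent at $j$} if there are jointly defined vectors $\X^1\le\X^0$ (coordinatewise) such that $\X^x$ has the law of $\X_{(j)}$ given $X_j=x$. It is \emph{positively dependent at $j$} if there are such vectors with $\X^1\ge\X^0$.
\end{defn}

Bernoulli randomization has both properties, and cluster randomization is positively dependent. Block randomization is negatively dependent: let $\X^0$ treat a uniform set of $m$ subjects other than $j$, choose one of them, $K$, uniformly, and obtain $\X^1$ by withholding treatment from $K$. We call this the \emph{block coupling}. Given $\X^1$, the subject $K$ is uniform among the $n-m$ untreated subjects other than $j$.

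\section{Approach}

We use the pairwise hazard model of \citet{morozova2018}, which follows \citet{kenah2015}. While uninfected, subject $l$ has hazard
\begin{equation}\label{eq:haz}
\lambda_l(t)=e^{\beta x_l}\Big(\alpha_l(t)+\sum_{k:\,T_k<t}e^{\gamma x_k}\,\omega_{kl}(t-T_k)\Big).
\end{equation}
Here $\gamma$ is the infectiousness effect, $\alpha_l$ is the force of infection from outside the cluster, and $\omega_{kl}(s)$ is the force that $k$ exerts on $l$ at time $s$ after the infection of $k$. These functions are nonnegative and locally integrable on $[0,\infty)$. They may be random, with any joint law, provided that they are independent of $\X$; then \eqref{eq:haz} holds conditionally on them.

We call $(\alpha,\omega)$ a \emph{mechanism}, and write $\cM$ for the class of all mechanisms. Setting $\omega_{kl}=0$ for some pairs gives a contact network. Letting $\omega_{kl}$ vanish outside a random interval gives latent and infectious periods with arbitrary distributions. The model of \citet{eck2022} is the subclass
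\[
\cM_0:\qquad \alpha_l(t)=\alpha e^{\eta_l},\quad \omega_{kl}(s)=e^{\xi_k+\eta_l},\qquad \alpha>0,\ \ \eta_l,\xi_k\in\mathbb R .
\]
In suprema over either class, $\beta$, $\gamma$, $\cT$ and the design are fixed.

The epidemic has a standard description by shortest paths. Add a vertex $0$ for the outside source, with $\omega_{0l}=\alpha_l$ and $x_0=0$. Put $\Omega_{kl}(s)=\int_0^s\omega_{kl}$ for $s>0$, and $\Omega_{kl}(s)=0$ otherwise. Given the mechanism, assign independent lengths $\tau_{kl}\in(0,\infty]$ to the directed edges, with
\begin{equation}\label{eq:edges}
\Pr(\tau_{kl}>s)=\exp\{-a_lb_k\Omega_{kl}(s)\},\qquad a_l=e^{\beta x_l},\quad b_k=e^{\gamma x_k}.
\end{equation}
Then $T_l$ is the distance from $0$ to $l$; the proof of Lemma \ref{lem:sellke} verifies that these distances have the hazards \eqref{eq:haz}.

Call a subject $k\ne j$ \emph{upstream} of $j$ if, with positive probability, some self-avoiding path from $0$ through $k$ to $j$ has length at most $\cT$. This property does not depend on $\x$, because the laws \eqref{eq:edges} for different allocations have the same null sets. In $\cM_0$, every subject is upstream of every other.

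\section{Results}

\subsection{DE under the null hypothesis}

The sign of the spurious effect is determined by the direction of dependence in the design.

\begin{prop}[Sign of DE under a general design]\label{prop:sign}
Let $\beta=0$.
\begin{enumerate}
\item[(a)] Take any mechanism in $\cM$. If $\gamma=0$, then $DE_j=0$. If $\gamma\ne0$ and the design is negatively (positively) dependent at $j$, then $\gamma DE_j\le0$ (respectively $\ge0$). The inequality is strict if and only if $\Cov(X_j,X_k)\neq0$ for some $k$ upstream of $j$.
\item[(b)] Conversely, if an exchangeable design has $\gamma DE_j\le0$ (respectively $\ge0$) for all $\gamma$ and all mechanisms in $\cM$, then it is negatively (positively) dependent at $j$.
\item[(c)] Fix $\gamma\neq0$. A design has $\oDE=0$ for every mechanism in $\cM_0$ if and only if $X_1,\dots,X_n$ are mutually independent.
\end{enumerate}
\end{prop}

\noindent Part (a), restricted to $\cM_0$ and the three standard designs, is the theorem of \citet{eck2022}.

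To describe the size of the effect, let $f_x(z)=e^{\gamma x}\exp(-e^{\gamma x}z)$ for $z>0$ and $x=0,1$. For $0<p<1$ and $q=1-p$, define
\begin{equation}\label{eq:const}
J=\int_0^\infty\frac{f_0(z)f_1(z)}{pf_1(z)+qf_0(z)}\,dz,\qquad C(p,\gamma)=\sqrt{\frac{1-J}{2\pi pqJ}} .
\end{equation}

\begin{prop}[Size of DE under block randomization]\label{prop:size}
Let $\beta=0$ and $\gamma\ne0$. Under block randomization with $n\to\infty$ and $m/n\to p\in(0,1)$,
\[
\lim\sqrt n\,\sup_{\cM}|DE_j|=C(p,\gamma),\qquad
\liminf\sqrt n\,\sup_{\cM_0}|DE_j|\ \ge\ \frac{|1-e^\gamma|}{\sqrt{2\pi(p+qe^{2\gamma})}} .
\]
\end{prop}

\noindent Monotonicity alone would give no such decay. An outcome equal to one exactly when fewer than $m$ others are treated is monotone, and its direct effect is one for every $n$.

\subsection{DE under an arbitrary susceptibility effect}

The order $n^{-1/2}$ persists away from the null, with a bound valid for every cluster size. Put
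\[
\kappa(u)=\frac{e^{|u|}-1}{\sqrt{2e^{|u|}-1}} .
\]

\begin{prop}[Wrong-signed DE under block randomization]\label{prop:block}
Suppose treatment is block randomized.
\begin{enumerate}
\item[(a)] For all $\beta$, $\gamma$ and all mechanisms in $\cM$, we have $A_j\le0$ if $\beta\le0$, $A_j\ge0$ if $\beta\ge0$, and
\[
|B_j|\le\frac{\kappa(\beta)+e^{|\beta|}\kappa(\gamma)}{2\sqrt{\min(m,n-m)}} .
\]
\item[(b)] Let $\beta\le0$ and $\gamma\le0$, not both zero, and let $m/n\to p\in(0,1)$. There is $c>0$ such that, for all large $n$, some mechanism in $\cM_0$ has $\oDE\ge c/\sqrt n$.
\end{enumerate}
\end{prop}

\noindent Under cluster randomization the worst case can be computed exactly. Let $\Gamma_r$ denote a sum of $r$ independent standard exponential variables.

\begin{prop}[Wrong-signed DE under cluster randomization]\label{prop:cluster}
Suppose treatment is cluster randomized, $\beta\le0$, and $\theta=\beta+\gamma$. If $\theta\le0$, then $DE_j\le0$ throughout $\cM$. If $\theta>0$, then
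\[
\sup_{\cM}DE_j=\sup_{\cM_0}DE_j=\Pr\Big(\frac{\theta}{e^\theta-1}<\frac{\Gamma_{n-1}}{n-1}\le\frac{\theta}{1-e^{-\theta}}\Big),
\]
and $\sup_{\cM_0}\oDE\to1$ as $n\to\infty$.
\end{prop}

Exchanging the labels ``treated'' and ``untreated'' replaces $(\beta,\gamma,m,DE_j)$ by $(-\beta,-\gamma,n-m,-DE_j)$. It multiplies $\alpha_l$ by $e^\beta$ and $\omega_{kl}$ by $e^{\beta+\gamma}$, which preserves both $\cM$ and $\cM_0$. Propositions \ref{prop:block}(b) and \ref{prop:cluster} therefore have mirror images for $\beta\ge0$.

\subsection{Threshold representations and proofs}

Throughout, $Q$ and its indexed or primed versions are independent standard exponential variables, and $\TV(P,P')=\sup_E|P(E)-P'(E)|$. The first lemma is the construction of \citet{sellke1983}, stated for a general directed graph.

Take a finite directed graph with root $o$. Give each edge a continuous nondecreasing function $H_{kl}:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0]$, and give each vertex $l\neq o$ a threshold $z_l>0$. Define times $\sigma_l(z)$ as follows. Start with $I=\{o\}$ and $\sigma_o=0$. Each $l\notin I$ has the candidate time $\inf\{s:\Lambda_l(s)\ge z_l\}$, where $\Lambda_l(s)=\sum_{k\in I}H_{kl}(s-\sigma_k)$. Add to $I$ a vertex $l$ with the smallest candidate time, call that time $\sigma_l$, and repeat. Infinite times are allowed.

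\begin{lem}[Threshold construction]\label{lem:sellke}
Each $\sigma_l$ is nondecreasing in $z$ and nonincreasing in the functions $H$. If the edges have independent lengths with survival functions $\exp\{-c_lH_{kl}(s)\}$, where $c_l>0$, then the vector of distances from $o$ has the law of $\sigma(z)$ with $z_l=Q_l/c_l$.
\end{lem}

\begin{proof}
Vertices are added in order of time, and a vertex contributes nothing before its own time. Hence $\sigma_l=\inf\{s:\sum_{k\ne l}H_{kl}(s-\sigma_k)\ge z_l\}$. Let $z\le z'$ and $H\ge H'$, with corresponding times $\sigma$ and $\sigma'$. If $\sigma_l>\sigma'_l$ for some $l$, choose such an $l$ with $s=\sigma'_l$ minimal. Every $k$ with $\sigma'_k<s$ has $\sigma_k\le\sigma'_k$, so
\[
\sum_kH_{kl}(s-\sigma_k)\ge\sum_kH'_{kl}(s-\sigma'_k)\ge z'_l\ge z_l .
\]
This gives $\sigma_l\le s$, a contradiction.

For the second claim, condition on the first several vertices reached and on their times, the last of which is $t$. In the edge model, all that is known about the edges into an unreached vertex $l$ is that none has delivered an arrival by time $t$. The first arrival times from the reached set to the unreached vertices are thus independent, with survival functions $\exp[-c_l\{\Lambda_l(s)-\Lambda_l(t)\}]$ for $s\ge t$. In the threshold model, all that is known about $Q_l$ is that $Q_l>c_l\Lambda_l(t)$. By lack of memory, the candidate times have the same joint law as those arrival times. The claim follows by induction on the number of vertices reached.
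\end{proof}

Sellke's construction attaches a multiplier to the edges \emph{entering} a vertex, and so is suited to susceptibility. To handle infectiousness we apply it to the reversed graph. Exploring an epidemic backward from one individual is an established device \citep{barbour2013,britton2019}; here we use it to compare allocations in a finite cluster. Let $R(a,b)$ be the risk of $j$ when the multipliers $a_1,\dots,a_n$ and $b_1,\dots,b_n$ in \eqref{eq:edges} are arbitrary positive numbers, and $b_0=1$.

\begin{lem}[Forward and backward representations]\label{lem:rep}
For every mechanism there are coordinatewise nonincreasing functions $F_b$ and $G_a$, with values in $[0,1]$, such that
\[
R(a,b)=\E\,F_b\big((Q_l/a_l)_{1\le l\le n}\big)=\E\,G_a\big((Q_k/b_k)_{1\le k\le n,\ k\ne j}\big).
\]
The function $F_b$ does not depend on $a$, the function $G_a$ does not depend on $b$, and $F_b\le F_{b'}$ whenever $b\le b'$. In particular, $R$ is nondecreasing in every argument and does not depend on $b_j$.
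\end{lem}

\begin{proof}
All the claims survive averaging, so we may fix the mechanism. Apply Lemma \ref{lem:sellke} with root $0$, functions $H_{kl}=b_k\Omega_{kl}$ and multipliers $c_l=a_l$. Let $F_b(z)$ be the indicator that $\sigma_j(z)\le\cT$.

Now reverse every edge, so that $T_j$ is the distance from $j$ to $0$. The reversed edge $l\to k$ has survival function $\exp\{-b_k\cdot a_l\Omega_{kl}(s)\}$. Lemma \ref{lem:sellke} therefore applies with root $j$, functions $H_{lk}=a_l\Omega_{kl}$ and multipliers $c_k=b_k$. The root needs no threshold, and the threshold of vertex $0$ is $Q_0$. Take $G_a(z)=\Pr(\sigma_0(Q_0,z)\le\cT)$.
\end{proof}

The converses and lower bounds come from epidemics that pass along a single chain.

\begin{lem}[Transmission chains]\label{lem:chain}
\leavevmode
\begin{enumerate}
\item[(a)] Let $k_1,\dots,k_r$ be distinct subjects, let $L$ be a possibly empty set of further subjects, and let $\nu_1,\dots,\nu_r>0$. Along some sequence in $\cM_0$, all risks under all allocations converge to those of the process
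\begin{align*}
T_{k_1}=0,\qquad T_{k_{u+1}}&=T_{k_u}+\nu_u^{-1}Q_u\exp(-\gamma x_{k_u}-\beta x_{k_{u+1}})&&(1\le u<r),\\
T_l&=T_{k_r}+\nu_r^{-1}Q'_l\exp(-\gamma x_{k_r}-\beta x_l)&&(l\in L),
\end{align*}
in which nobody else is infected.
\item[(b)] Let $\beta=0$ and $s>0$, and let $h$ be continuously differentiable on $[0,\infty)$, with $h(0)=0$ and $h'>0$. Along some sequence in $\cM$, for all $\x$,
\[
\oY_j(\x)\to\Pr\Big(\sum_{k\ne j}h(Q_ke^{-\gamma x_k})\le s\Big).
\]
For $h(z)=z$ the sequence can be taken in $\cM_0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Give rank $0$ to the source, rank $u$ to $k_u$, rank $r+1$ to the members of $L$, and rank $r+2$ to everyone else. For a large number $w$, set
\[
\alpha=1,\qquad e^{\eta_l}=w^{3-2\,\mathrm{rank}(l)},\qquad e^{\xi_{k_u}}=\nu_uw^{2u-1},
\]
with $\xi_k=0$ for $k\notin\{k_1,\dots,k_r\}$. Apart from the treatment factors, the edge $0\to k_1$ has rate $w$, and the edges from $k_u$ to rank $u+1$ have rate $\nu_u$. Every other edge that increases rank has rate $O(1/w)$, as does every edge between subjects of rank above $r$. With probability tending to one as $w\to\infty$, all these slow edges are longer than $\cT$. A path from $0$ that avoids them must climb the chain one step at a time, and the remaining edges only return it to a vertex already visited. Since $\tau_{0k_1}\to0$ in probability, the claim follows.

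(b) Order the subjects as $k_1,\dots,k_n=j$. For $\epsilon>0$, let $h_\epsilon(z)=(\cT/s)\{h(z)+\epsilon z\}$. Set $\alpha_{k_1}=1/\epsilon$ and $\Omega_{k_uk_{u+1}}=h_\epsilon^{-1}$, and set all other hazards to zero. The derivative of $h_\epsilon^{-1}$ is bounded, so this is a mechanism. The edge leaving $k$ has the law of $h_\epsilon(Q_ke^{-\gamma x_k})$. Let $\epsilon\to0$, noting that the limiting sum has no atoms. For $h(z)=z$, use (a) with $r=n-1$, $L=\{j\}$ and all $\nu_u=s/\cT$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sign}]
(a) When $\gamma=0$, the risk does not depend on $\x$. Let $\gamma\ne0$. By Lemma \ref{lem:rep}, $\gamma\oY_j$ is free of $x_j$ and nondecreasing in $\x_{(j)}$. Since $DE_j=\E[\oY_j(0,\X^1)-\oY_j(0,\X^0)]$, the weak inequalities follow. For an ordered coupling,
\[
\Pr(X^1_k\ne X^0_k)=|\Cov(X_j,X_k)|/\Var(X_j).
\]
It therefore suffices to show that $R(\mathbf 1,b)$ is strictly increasing in $b_k$ if $k$ is upstream of $j$, and constant in $b_k$ otherwise.

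If $k$ is not upstream, then deleting $k$ almost surely leaves the event $\{T_j\le\cT\}$ unchanged, which gives the second claim. If $k$ is upstream, fix a self-avoiding path from $0$ through $k$ to $j$ whose length is at most $\cT$ with positive probability. Let $k\to l$ be its edge leaving $k$, let $W$ be the total length of its other edges, and put $\zeta=\Omega_{kl}(\cT-W)$. Then $0<\zeta<\infty$ with positive probability. Raise $b_k$ to $b'_k$, coupling each edge length monotonically. Given $W$ and the mechanism, the length of the path falls from above $\cT$ to at most $\cT$ with probability $e^{-b_k\zeta}-e^{-b'_k\zeta}$. Independently, all edges off the path exceed $\cT$ in both processes with positive probability, because the $\Omega$'s are finite. When both events occur, $j$ is infected by time $\cT$ only in the second process. The risk thus increases strictly.

(b) Let $M=\sum_{k\ne j}X_k$. Apply Lemma \ref{lem:chain}(b) with $h(z)=z/(z+e^{-\gamma/2})$ and $s=r+\frac12$, where $r\ge0$ is an integer. As $\gamma\to-\infty$, we have $h(Qe^{-\gamma x})\to x$ almost surely for $x=0,1$. If $DE_j\ge0$ whenever $\gamma<0$, it follows that
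\[
\Pr(M\le r\mid X_j=1)\ge\Pr(M\le r\mid X_j=0)\qquad\text{for all }r.
\]
The two conditional counts can thus be coupled with $M^1\le M^0$. Put the other subjects in an independent uniform order, and let $\X^x$ treat the first $M^x$ of them. By exchangeability these vectors have the required laws. The positive case is the same with the inequalities reversed.

(c) An independent design is both negatively and positively dependent, so $\oDE=0$ by (a). Conversely, suppose $\oDE=0$ throughout $\cM_0$. Fix $j$ and a nonempty set $S$ of other subjects. Apply Lemma \ref{lem:chain}(a) to a chain through $S$ with all $\nu_u=s/\cT$, once with $L=\{j\}$ and once with $L=\emptyset$. The limiting risks differ only for $j$. Subtracting the two equations $\oDE=0$ shows that
\[
\phi_s(\x)=\Pr\Big(\sum_{k\in S}Q_ke^{-\gamma x_k}\le s\Big)
\]
has the same mean given $X_j=1$ as given $X_j=0$. As $s\to0$, we have $|S|!\,s^{-|S|}\phi_s(\x)\to\prod_{k\in S}e^{\gamma x_k}$, so this product also has equal conditional means. Because $\gamma\ne0$, these products and the constant function span all functions of $\x_{(j)}$. Hence $X_j$ is independent of $\X_{(j)}$ for each $j$, which is mutual independence.
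\end{proof}

For Proposition \ref{prop:size}, let $P_r$ be the law of $(Q_ke^{-\gamma X_k})_{k\ne j}$ when a uniform set of $r$ of these $n-1$ subjects is treated. The comparison of $P_{m-1}$ with $P_m$ also arises in the shuffle model of differential privacy. \citet{shvets2026} found the sharp constant there for observations in a finite alphabet. The next lemma is the corresponding upper bound for exponential observations, and is proved in Section \ref{sec:tv}.

\begin{lem}[Distance between threshold laws]\label{lem:tv}
If $\gamma\neq0$ and $m/n\to p\in(0,1)$, then
\[
\limsup\sqrt n\,\TV(P_{m-1},P_m)\le C(p,\gamma).
\]
\end{lem}

We will also need the moments of $\rho=pf_1/(pf_1+qf_0)$. Write $\E_x$ and $\Var_x$ for moments under $f_x$. By \eqref{eq:const}, $\E_1(1-\rho)=qJ$ and $\E_0\rho=pJ$. Under the mixture $pf_1+qf_0$, the mean of $\rho$ is $p$ and the mean of $\rho(1-\rho)$ is $pqJ$, so the variance of $\rho$ is $pq(1-J)$. In particular $0<J<1$ when $\gamma\neq 0$. The law of total variance now gives
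\begin{equation}\label{eq:mom}
\E_1\rho-\E_0\rho=1-J,\qquad p\Var_1\rho+q\Var_0\rho=pqJ(1-J).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:size}]
By Lemma \ref{lem:rep}, $DE_j=\int G_{\mathbf 1}\,dP_{m-1}-\int G_{\mathbf 1}\,dP_m$ with $0\le G_{\mathbf 1}\le1$. Hence $|DE_j|\le\TV(P_{m-1},P_m)$ for every mechanism, and Lemma \ref{lem:tv} gives the upper bound.

For the lower bounds, take $h$ as in Lemma \ref{lem:chain}(b), with at most linear growth. Put
\[
W_x=h(Qe^{-\gamma x}),\qquad \delta=\E W_1-\E W_0,\qquad v^2=p\Var W_1+q\Var W_0 .
\]
Let $U$ be a sum of $m-1$ copies of $W_1$ and $n-1-m$ copies of $W_0$, independent of each other and of $Q$. Then $v_n^2=\Var U\sim nv^2$. By Lemma \ref{lem:chain}(b), $\sup_{\cM}|DE_j|\ge\sup_s|D(s)|$, where
\[
D(s)=\Pr(U+W_0\le s)-\Pr(U+W_1\le s).
\]
For a compactly supported Lipschitz probability density $\psi$, Fubini's theorem gives
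\[
\int D(s)\,\psi\Big(\frac{s-\E U}{v_n}\Big)ds
=\E\int_{U+W_0}^{U+W_1}\psi\Big(\frac{s-\E U}{v_n}\Big)ds
=\delta\,\E\,\psi\Big(\frac{U-\E U}{v_n}\Big)+O(v_n^{-1}).
\]
The left side is at most $v_n\sup_s|D(s)|$ in absolute value. Let $n\to\infty$ and use the central limit theorem, and then let $\psi$ concentrate at zero. This yields
\[
\liminf\sqrt n\,\sup_s|D(s)|\ge\frac{|\delta|}{v\sqrt{2\pi}} .
\]
The derivative of $\rho$ never vanishes, so we may take $h(z)=|\rho(z)-\rho(0)|$. By \eqref{eq:mom}, the right side is then $C(p,\gamma)$. For $h(z)=z$, which is available in $\cM_0$, we have $\delta=e^{-\gamma}-1$ and $v^2=pe^{-2\gamma}+q$. This gives the second claim.
\end{proof}

When $\beta\neq0$, treatment changes both the edges entering a subject and those leaving it. We make these changes one at a time, using a different representation for each.

\begin{proof}[Proof of Proposition \ref{prop:block}]
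(a) The signs of $A_j$ follow from the last sentence of Lemma \ref{lem:rep}.

To bound $B_j$, we use a likelihood ratio calculation familiar from the shuffle model \citep{girgis2021}. Take independent exponential variables with arbitrary rates. Choose one uniformly from a fixed set of $r$ of them, and multiply its rate by $e^u\ge1$. The likelihood ratio of the new joint law to the old is an average of $r$ terms. Under the old law these terms are independent copies of $e^u\exp\{-(e^u-1)Q\}$, with mean $1$ and variance $e^{2u}/(2e^u-1)-1=\kappa(u)^2$. By the Cauchy--Schwarz inequality, the expectation of any $[0,1]$-valued function changes by at most
\begin{equation}\label{eq:flip}
\kappa(u)/(2\sqrt r).
\end{equation}

Exchanging the treatment labels of the subjects other than $j$, and rescaling the mechanism accordingly, replaces $(\beta,\gamma,m,B_j)$ by $(-\beta,-\gamma,n-m,-B_j)$. So assume $\beta\le0$. Use the block coupling. For $x,y\in\{0,1\}$, let $R_{xy}$ be the risk of an untreated $j$ when the others' susceptibility multipliers are determined by $\X^x$ and their infectiousness multipliers by $\X^y$. Then
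\[
B_j=\E[R_{10}-R_{00}]+\E[R_{11}-R_{10}].
\]
In the first term, condition on $\X^0$. This fixes $F_b$, and one of $m$ susceptibility multipliers, chosen uniformly, is raised by the factor $e^{|\beta|}$. By \eqref{eq:flip}, the term is at most $\kappa(\beta)/(2\sqrt m)$ in absolute value.

If $\gamma\ge0$, condition the second term on $\X^1$. This fixes $G_a$. In passing from $R_{11}$ to $R_{10}$, one of $n-m$ infectiousness multipliers, chosen uniformly, is raised by the factor $e^\gamma$. The term is thus at most $\kappa(\gamma)/(2\sqrt{n-m})$ in absolute value.

If $\gamma<0$, let $b^1\ge b^0$ be the infectiousness multipliers under $\X^1$ and $\X^0$. Both $R_{11}-R_{10}$ and $R_{01}-R_{00}$ are expectations of the nonnegative function $F_{b^1}-F_{b^0}$. They differ only in the density of the threshold of $K$, which is $e^{-z}$ in the first and $e^\beta\exp(-e^\beta z)$ in the second. The ratio of these densities is at most $e^{|\beta|}$, so
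\[
0\le R_{11}-R_{10}\le e^{|\beta|}(R_{01}-R_{00}).
\]
Given $\X^0$, the backward representation and \eqref{eq:flip} bound the mean of $R_{01}-R_{00}$ by $\kappa(\gamma)/(2\sqrt m)$. Adding the bounds for the two terms proves (a).

(b) Apply Lemma \ref{lem:chain}(a) to the chain $1,\dots,r$, where $r=\lfloor n/2\rfloor$, with all other subjects in $L$. Take $\nu_u=s/\cT$ for $u<r$, where $s>0$ will be chosen below, and let $\nu_r\to\infty$. Define
\[
S_1=0,\qquad S_{u+1}=S_u+Q_u\exp(-\gamma x_u-\beta x_{u+1}).
\]
In the limit, subject $u\le r$ has risk $\Pr(S_u\le s)$ and each member of $L$ has risk $\Pr(S_r\le s)$. It suffices to prove the bound for these limiting risks.

Since $\beta,\gamma\le0$, treating another subject never raises a risk. The block coupling therefore gives $B_j\ge0$ for all $j$. Also $A_j=0$ for $j=1$ and for $j\in L$. For $2\le u\le r$, the time $S_{u-1}$ does not involve $x_u$ and is at most $S_u$, so
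\[
A_u\ge-\Pr(S_{u-1}\le s<S_u\mid X_u=1)\ge-\frac nm\Pr(S_{u-1}\le s<S_u),
\]
where the $S$'s are evaluated at $\X$. These events are disjoint. Consequently $\sum_jA_j\ge-n/m$, and
\begin{equation}\label{eq:avg}
\oDE\ge\tfrac12B(s)-\tfrac1m,
\end{equation}
where $B(s)$ is the common value of $B_j$ for $j\in L$.

Fix $j\in L$, and let $S^x$ be $S_r$ evaluated at $\X^x$, with the same $Q$'s. Then $S^1\le S^0$ and $B(s)=\Pr(S^1\le s<S^0)$. In what follows, constants do not depend on $n$. The two sums differ in at most two terms, so $\E(S^0-S^1)^2=O(1)$. The event $1<K<r$ has probability tending to $\frac12$, and on this event
\[
S^0-S^1\ge(e^{|\beta|}-1)Q_{K-1}+(e^{|\gamma|}-1)Q_K .
\]
Thus $\E(S^0-S^1)\ge\delta$ for some $\delta>0$ and all large $n$.

Next, $\Var S^1=O(n)$. Indeed, the variance given $\X^1$ is $O(n)$, and the mean given $\X^1$ is a sum of $r-1$ bounded terms, each involving two adjacent subjects. Only $O(n)$ pairs of terms share a subject. The other pairs have covariance $O(1/n)$, because four draws without replacement are within $O(1/n)$ in total variation of four independent draws.

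Let $I$ be the interval with center $\E S^1$ and length $2d\sqrt n$. By Chebyshev's inequality, the probability that $S^1$ or $S^0$ lies outside $I$ is $O(d^{-2})$. The Cauchy--Schwarz inequality then gives, for a sufficiently large constant $d$,
\[
\int_IB(s)\,ds\ \ge\ \E[S^0-S^1;\ S^0,S^1\in I]\ \ge\ \delta-O(1/d)\ \ge\ \delta/2 .
\]
Some $s$, necessarily positive, therefore has $B(s)\ge\delta/(4d\sqrt n)$. Since $1/m=O(1/n)$, the result follows from \eqref{eq:avg}.
\end{proof}

Proposition \ref{prop:cluster} is proved in Section \ref{sec:cluster}. Averaging Proposition \ref{prop:block}(a) over subjects and clusters gives a bound for a whole trial.

\begin{cor}[Population average DE under block randomization]\label{cor:pop}
Consider $N$ clusters with no transmission between them, each with its own mechanism in $\cM$. Suppose $m_i$ of the $n_i$ members of cluster $i$ are treated by block randomization, and let $DE$ be the mean of the cluster average direct effects. If
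\[
|DE|>\frac1N\sum_{i=1}^N\frac{\kappa(\beta)+e^{|\beta|}\kappa(\gamma)}{2\sqrt{\min(m_i,n_i-m_i)}},
\]
then $\beta\ne0$, and $DE$ has the sign of $\beta$.
\end{cor}

\subsection{Numerical illustration}

Consider a vaccine that halves infectiousness and leaves susceptibility unchanged, so that $e^\gamma=\frac12$ and $\beta=0$. With $p=\frac12$, the substitution $y=e^{-z/2}$ in \eqref{eq:const} gives $J=2-\log3$ and $C(p,\gamma)\approx0.264$. The lower bound for $\cM_0$ in Proposition \ref{prop:size} is about $0.252$. In this example, the Markov model already comes within five percent of the asymptotic worst case over all networks and infectivity profiles.

For every even $n$ with $m=n/2$, Proposition \ref{prop:block}(a) gives $|DE_j|\le1/\sqrt{6n}$, which is below $0.041$ when $n=100$. Under cluster randomization, the supremum of $|DE_j|$ for the same vaccine is $0.25$ when $n=2$, about $0.44$ when $n=4$, and more than $0.99$ when $n=100$.

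\section{Discussion}

When treatment affects infectiousness, every dependent design fails to preserve the null for some mechanism, but the possible size of the failure varies greatly. Lemma \ref{lem:rep} explains why. Under the null, the outcome of a subject can be generated from one noisy observation of each other subject's treatment. Block randomization changes the law of one of these observations, in an unknown position, and this is hard to detect. Cluster randomization changes the law of all of them.

Proposition \ref{prop:block}(b) includes the case $\beta<0=\gamma$. \citet{morozova2018} proved that such a vaccine has the correct risk ratio direction in homogeneous pairs, and found reversals in simulations that pooled clusters of different sizes. Our example gives a reversal within a single cluster. If few members of the chain are treated, infection moves through it quickly; under a fixed treatment count, the people it then reaches are disproportionately treated. The absence of an infectiousness effect therefore does not guarantee the correct sign.

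Proposition \ref{prop:sign} confirms the conjecture of \citet{eck2022} for latent periods, recovery and heterogeneous contact. The sign rule can fail, however, when recovery is combined with contacts that vary in calendar time. Take $n=3$, $m=1$, $\beta=0$ and $\gamma<0$. Subject 1 is infected at time zero and infects subject 2 at rate $w=e^{\gamma x_1}$. Subject 2 is infectious for one time unit and meets subject 3 only at time $u>1$, transmitting with certainty if infectious. The risk of subject 3 by any time $\cT\ge u$ is $\phi(w)=e^{-wu}(e^w-1)$. Hence $DE_3=\{\phi(1)-\phi(e^\gamma)\}/2$, which for large $u$ has the same sign as $\gamma$.

The extremal mechanisms are long chains, and their versions in $\cM_0$ require extreme heterogeneity. Our bounds describe what can be guaranteed without knowledge of the contact structure, and a particular trial may have a much smaller error. For block randomization, we have not determined the leading constant for the cluster average, for $\beta\ne0$, or within $\cM_0$, and when $\beta\gamma<0$ we have only the upper bound. Models with reinfection are not covered.

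\section{Proof of Proposition \ref{prop:cluster}}\label{sec:cluster}

\begin{proof}
Treating the whole cluster multiplies each within-cluster hazard by $e^\theta$ and each external hazard by $e^\beta\le1$. Restoring the external hazards to their untreated values can only shorten edges. Therefore
\[
DE_j=R(e^\beta\mathbf 1,e^\gamma\mathbf 1)-R(\mathbf 1,\mathbf 1)\le R(\mathbf 1,e^\theta\mathbf 1)-R(\mathbf 1,\mathbf 1).
\]
If $\theta\le0$, the right side is nonpositive by Lemma \ref{lem:rep}.

If $\theta>0$, the backward representation bounds the right side by the total variation distance between $n-1$ independent exponentials of rate $e^\theta$ and $n-1$ of rate $1$. The first joint density exceeds the second exactly when the sum of the coordinates is below $s=(n-1)\theta/(e^\theta-1)$. The distance is thus
\[
\Pr(e^{-\theta}\Gamma_{n-1}\le s)-\Pr(\Gamma_{n-1}\le s),
\]
which is the stated probability. The chain in Lemma \ref{lem:chain}(a) with $r=n-1$, $L=\{j\}$ and all $\nu_u=s/\cT$ has exactly this direct effect.

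For the cluster average, take a chain of length $r=\lfloor\sqrt n\rfloor$, put everyone else in $L$, and set all $\nu_u=r\theta/\{\cT(e^\theta-1)\}$. Each member of $L$ has the stated direct effect with $r$ in place of $n-1$. Since $\theta/(e^\theta-1)<1<\theta/(1-e^{-\theta})$, this tends to one by the law of large numbers. The other subjects form a vanishing fraction of the cluster.
\end{proof}

\section{Proof of Lemma \ref{lem:tv}}\label{sec:tv}

\begin{proof}
In this proof, define $q$, $\rho$ and $J$ using $p=m/n$. By dominated convergence, $J$ converges to its value at the limiting proportion. Let $I_1,\dots,I_{n-1}$ be independent Bernoulli$(p)$ variables with sum $M$. Given these, let $Z_1,\dots,Z_{n-1}$ be independent with densities $f_{I_k}$. Then $P_r$ is the law of $Z$ given $M=r$. Our choice of $p$ makes $\Pr(M=m-1)=\Pr(M=m)$. Call this probability $p_*$; by Stirling's formula it has order $n^{-1/2}$. With $g(r)=\Pr(M=r\mid Z)$, Bayes' rule gives
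\begin{equation}\label{eq:bayes}
\TV(P_{m-1},P_m)=\frac{\E|g(m-1)-g(m)|}{2p_*}.
\end{equation}

Given $Z$, the $I_k$ are independent with means $\rho_k=\rho(Z_k)$. Put $\mu=\sum_k\rho_k$ and $V=\sum_k\rho_k(1-\rho_k)$, and let $g_k$ be the conditional mass function of $M-I_k$. Summing $\E[(I_k-\rho_k)\mathbf 1\{M=m\}\mid Z]$ over $k$ gives
\begin{equation}\label{eq:stein}
(m-\mu)g(m)=\sum_k\rho_k(1-\rho_k)\{g_k(m-1)-g_k(m)\}.
\end{equation}
Since $g(r)=(1-\rho_k)g_k(r)+\rho_kg_k(r-1)$, the expression in braces differs from $g(m-1)-g(m)$ by $\rho_k$ times a second difference of $g_k$. For $|u|\le\pi$ we have
\[
|1-\rho_l+\rho_le^{iu}|\le\exp\{-2\rho_l(1-\rho_l)u^2/\pi^2\}.
\]
By Fourier inversion, when $V\ge1$ every second difference of $g_k$ is at most
\[
\frac1{2\pi}\int_{-\pi}^{\pi}u^2\exp\{-2(V-\tfrac14)u^2/\pi^2\}\,du\le c_0V^{-3/2}
\]
in absolute value, where $c_0$ is an absolute constant. Dividing \eqref{eq:stein} by $V$, we obtain
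\begin{equation}\label{eq:local}
|g(m-1)-g(m)|\le\frac{|m-\mu|\,g(m)}{V}+c_0V^{-3/2}\qquad(V\ge1).
\end{equation}

The variable $V$ is a sum of independent bounded terms, with mean $(n-1)pqJ$. Fix $0<\epsilon<1$. By Hoeffding's inequality, $V\ge(1-\epsilon)npqJ$ outside an event of exponentially small probability. Use \eqref{eq:local} outside that event, and the bound $|g(m-1)-g(m)|\le1$ on it. Then \eqref{eq:bayes} yields
\[
\TV(P_{m-1},P_m)\le\frac{\E\big[\,|\mu-m|\ \big|\ M=m\big]}{2(1-\epsilon)npqJ}+O(1/n).
\]
Given $M=m$, the variable $\mu$ is distributed as a sum of independent bounded terms, $m$ of them from $f_1$ and $n-1-m$ from $f_0$. Its mean is $m(1-qJ)+(n-1-m)pJ=m-pJ$. By \eqref{eq:mom}, its variance is $npqJ(1-J)+O(1)$. The Lindeberg central limit theorem applies, and the variance bound gives uniform integrability of $|\mu-m|/\sqrt n$. Hence
\[
\E\big[\,|\mu-m|\ \big|\ M=m\big]\sim\sqrt{2npqJ(1-J)/\pi}.
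\]
It follows that $\limsup\sqrt n\,\TV(P_{m-1},P_m)$ is at most $(1-\epsilon)^{-1}$ times the constant \eqref{eq:const} at the limiting proportion. Let $\epsilon\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barbour and Reinert(2013)]{barbour2013}
A.~D. Barbour and G.~Reinert. Approximating the epidemic curve. \emph{Electronic Journal of Probability}, 18, 2013. arXiv:1301.3288.

\bibitem[Britton et~al.(2019)]{britton2019}
T.~Britton, K.~Y. Leung and P.~Trapman. Who is the infector? General multi-type epidemics and real-time susceptibility processes. \emph{Advances in Applied Probability}, 51, 2019. arXiv:1801.08799.

\bibitem[Cai et~al.(2021)]{cai2021}
X.~Cai, E.~Kenah and F.~W. Crawford. Causal identification of infectious disease intervention effects in a clustered population. arXiv:2105.03493, 2021.

\bibitem[Eck et~al.(2022)]{eck2022}
D.~J. Eck, O.~Morozova and F.~W. Crawford. Randomization for the susceptibility effect of an infectious disease intervention. \emph{Journal of Mathematical Biology}, 85, 2022. Proposition numbers refer to arXiv:1808.05593.

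\bibitem[Girgis et~al.(2021)]{girgis2021}
A.~M. Girgis, D.~Data, S.~Diggavi, A.~T. Suresh and P.~Kairouz. On the R\'enyi differential privacy of the shuffle model. In \emph{ACM Conference on Computer and Communications Security}, 2021.

\bibitem[Halloran and Struchiner(1995)]{halloran1995}
M.~E. Halloran and C.~J. Struchiner. Causal inference in infectious diseases. \emph{Epidemiology}, 6:142--151, 1995.

\bibitem[Hudgens and Halloran(2008)]{hudgens2008}
M.~G. Hudgens and M.~E. Halloran. Toward causal inference with interference. \emph{Journal of the American Statistical Association}, 103:832--842, 2008.

\bibitem[Kenah(2015)]{kenah2015}
E.~Kenah. Semiparametric relative-risk regression for infectious disease transmission data. \emph{Journal of the American Statistical Association}, 110:313--325, 2015.

\bibitem[Morozova et~al.(2018)]{morozova2018}
O.~Morozova, T.~Cohen and F.~W. Crawford. Risk ratios for contagious outcomes. \emph{Journal of the Royal Society Interface}, 15, 2018. arXiv:1707.05884.

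\bibitem[Owusu and Avila M\'arquez(2026)]{owusu2026}
J.~Owusu and M.~Avila M\'arquez. Causal identification under interference: the role of treatment assignment independence. arXiv:2604.22532, 2026.

\bibitem[S\"avje et~al.(2021)]{savje2021}
F.~S\"avje, P.~M. Aronow and M.~G. Hudgens. Average treatment effects in the presence of unknown interference. \emph{Annals of Statistics}, 49:673--701, 2021.

\bibitem[Sellke(1983)]{sellke1983}
T.~Sellke. On the asymptotic distribution of the size of a stochastic epidemic. \emph{Journal of Applied Probability}, 20:390--394, 1983.

\bibitem[Shvets(2026)]{shvets2026}
A.~Shvets. Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029, 2026.

\bibitem[VanderWeele and Tchetgen Tchetgen(2011)]{vanderweele2011}
T.~J. VanderWeele and E.~J. Tchetgen Tchetgen. Effect partitioning under interference in two-stage randomized vaccine trials. \emph{Statistics \& Probability Letters}, 81:861--869, 2011.

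\end{thebibliography}

\end{document}
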